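# Tapered neighborhoods for the bootstrap at arbitrary sites

Claude

*Autonomous unpublished manuscript*

**Abstract:** Observations are made at $n$ sites in $\mathbb R^D$, and their dependency graph joins each site to its $d$ nearest neighbors. This paper asks which arrangement of the sites is the worst for the bootstrap, and shows that, up to a constant, a lattice is. For every arrangement, a bootstrap of tapered neighborhoods has error $O((d/n)^{2/(D+4)})$, and on a lattice no data-independent weights do better. The neighborhoods come from a general result: a power bound on the second Laplacian eigenvalue of all induced subgraphs yields smooth tapers of every size, and hence bounds the higher eigenvalues. For graphs of bounded degree this also removes the logarithm from Lee's Weyl bound for sphere packings.

## 1. Overview

Holmes and Reinert [8] bootstrap dependent data by resampling whole neighborhoods of a known dependency graph. Their spatial example is a forest in which each tree is linked to the $d$ trees nearest to it. Their covariance is correct for disjoint cliques but needs adjustment in general, because two adjacent observations are not always drawn together. Larger neighborhoods may reduce this bias, but it is unclear how to choose them. Trees can form clumps within clumps on any number of scales, and balls in the graph can grow exponentially. How bad can a forest be for the bootstrap?

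We show that no arrangement is worse than a lattice by more than a factor depending on the dimension. The worst-case error of the best weighted bootstrap has exact order
$$(d/n)^{2/(D+4)},$$
uniformly in $d\ge 2D$ and $n\ge 2^Dd$. The upper bound assumes nothing about the density or spacing of the sites, and the procedure uses only the graph.

Tapering is due to Künsch [12] and Paparoditis and Politis [19] for time series, where it gives the rate $n^{-2/5}$ for the variance; see also Shao [20]. Lahiri and Zhu [14] and Kurisu, Kato and Shao [13] treat irregular sites drawn from a design density. Conley et al. [3] build weights from a kernel of a given distance, and Kojevnikov [10] uses graph balls, under conditions on their sizes and overlaps. Leung [16] relates cluster-robust inference to small Laplacian eigenvalues. We know of no earlier bootstrap rate that is uniform over all arrangements of the sites.

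Our main step is a result about graphs. If every induced subgraph on $m$ vertices has second eigenvalue $O(m^{-\alpha})$, then there are tapered neighborhoods of any size $r$ with bias $O(r^{-\alpha})$. It follows that the $j$th eigenvalue of the whole graph is $O((j/n)^\alpha)$ for $j\le n/2$.

Higher eigenvalues have so far needed separate methods. Spielman and Teng [22] bounded the second eigenvalue of planar and nearest-neighbor graphs. Kelner, Lee, Price and Teng [9] used multicommodity flows for the higher eigenvalues of planar and minor-free graphs; see [11] for recent improvements. For graphs packed in dimension $D$, Lee [15] obtained the expected bound up to a squared logarithm and asked whether that factor can be removed. We remove it for $D\ge2$ and bounded degree.

Section 2 defines the procedure and the measure of error. Section 3 bounds this error by Stein's method and gives a lower bound for arbitrary weights. The neighborhoods are constructed in Section 4, and Section 5 treats spatial data and sphere packings.

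## 2. Notation

We write $|x|$ for the Euclidean norm, $\|h\|$ for the supremum norm and $\|Y\|_p$ for the $L^p$ norm of a random variable. The positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

### 2.1. Dependency graphs and Laplacians

Let $G=(V,E)$ be a simple graph on $n$ vertices. Let $S_i$ consist of $i$ and its neighbors, and put $\gamma=\max_i|S_i|$. A family $X=(X_i)_{i\in V}$ has *dependency graph* $G$ if the subfamilies indexed by any two disjoint sets with no edge between them are independent.

For $U\subseteq V$ and $f:U\to\mathbb R$, put
$$\mathcal E_U(f)=\sum_{ij\in E,\ i,j\in U}(f_i-f_j)^2,\qquad \mathcal E=\mathcal E_V .$$
The Laplacian $L$ is the symmetric matrix with $f^TLf=\mathcal E(f)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2(\gamma-1)$. For $|U|\ge2$, the *Fiedler value*
$$\lambda(U)=\min_{f\text{ nonconstant}}\frac{\mathcal E_U(f)}{\sum_{i\in U}(f_i-\bar f)^2}$$
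is the second eigenvalue of the subgraph induced on $U$.

### 2.2. Weighted bootstraps of the empirical process

We wish to approximate the law of the random measure
$$\xi=\frac1{\sqrt{n\gamma}}\sum_i\big(\delta_{X_i}-\mathcal L(X_i)\big).$$
The factor $\gamma$ keeps variances bounded when the degree grows. As in [8], we test it with cylinder functions
$$H(\nu)=h\big(\langle\nu,\phi_1\rangle,\dots,\langle\nu,\phi_p\rangle\big),$$
where $p$ is arbitrary, $h\in C_b^3(\mathbb R^p)$, and the partial derivatives satisfy
$$\sum_{a,b}\|h_{(a,b)}\|\le1,\qquad\sum_{a,b,c}\|h_{(a,b,c)}\|\le1 .$$

Call $(X,H)$ *admissible* if $X$ has dependency graph $G$, each mean $E\phi_a(X_i)$ is the same for all $i$, and $E\phi_a(X_i)^6\le15$. This includes identically distributed observations with $\|\phi_a\|\le1$.

A *weighted bootstrap* is any random vector $u\in\mathbb R^V$ independent of $X$. Its bootstrap measure is $\xi^*=\sum_iu_i\delta_{X_i}$. The definition covers exchangeable, block, neighborhood and wild bootstraps, with any deterministic scaling. Writing $E^X$ for expectation given the sample, put
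$$\mathcal R(G,u)=\sup_{(X,H)\text{ admissible}}\big\|E^XH(\xi^*)-EH(\xi)\big\|_2,\qquad \mathcal R(G)=\inf_u\mathcal R(G,u).$$

### 2.3. Tapered neighborhoods

A *taper system of size $r$* is a family $\Psi=(\psi_1,\dots,\psi_\kappa)$ of functions $V\to[0,1]$, each supported on at most $r$ vertices, such that
$$\sum_s\psi_s(i)^2=1\qquad\text{for every }i.$$
Its energy is $\mathcal E(\Psi)=\sum_s\mathcal E(\psi_s)$. The matrix $K=\sum_s\psi_s\psi_s^T$ satisfies
$$K_{ii}=1,\quad 0\le K_{ij}\le1,\quad 0\preceq K\preceq rI,\quad \operatorname{tr}(LK)=2\sum_{ij\in E}(1-K_{ij})=\mathcal E(\Psi).\tag{1}$$
The third property follows by summing $(\psi_s^Tx)^2\le r\sum_i\psi_s(i)^2x_i^2$ over $s$.

Let $P_n$ be the empirical measure, and let $(k_1,\dots,k_\kappa)$ be multinomial $\mathcal M(\kappa;1/\kappa,\dots,1/\kappa)$. The *tapered neighborhood bootstrap* $u_\Psi$ is given by
$$\xi^*=\frac1{\sqrt{n\gamma}}\sum_{s=1}^\kappa(k_s-1)\sum_i\psi_s(i)\,(\delta_{X_i}-P_n).\tag{2}$$
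As in [19], the tapers act on centered observations.

## 3. Error bounds using Stein's method

We use the following standard form of the local approach; compare [8, Proposition 6.3].

**Lemma 1.** *Let $W=\sum_iW_i$ be a sum of centered vectors in $\mathbb R^p$ whose dependency graph has neighborhoods of size at most $\gamma$. Let $W$ have covariance $B'$, and let $\zeta\sim N(0,B)$. For $h\in C_b^3$,*
$$|Eh(W)-Eh(\zeta)|\le\sum_{a,b}\|h_{(a,b)}\|\,|B'_{ab}-B_{ab}|+C\gamma^2\sum_{a,b,c}\|h_{(a,b,c)}\|\sum_iE\big(|W_{ia}|^3+|W_{ib}|^3+|W_{ic}|^3\big).$$

*Proof.* Barbour's [2] semigroup solution
$$f(w)=-\int_0^\infty\Big\{Eh\big(e^{-t}w+\sqrt{1-e^{-2t}}\,\zeta\big)-Eh(\zeta)\Big\}\,dt$$
satisfies $\sum B_{ab}f_{(a,b)}(w)-\sum w_af_{(a)}(w)=h(w)-Eh(\zeta)$. Each partial derivative of $f$ has supremum norm at most that of the corresponding derivative of $h$.

Since $W_i$ is independent of $W-\sum_{j\in S_i}W_j$, Taylor's formula replaces $EW_{ia}f_{(a)}(W)$ by
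$$\sum_b\sum_{j\in S_i}EW_{ia}W_{jb}f_{(a,b)}(W).$$
Since $(W_i,W_j)$ is independent of $W-\sum_{l\in S_i\cup S_j}W_l$, each summand may in turn be replaced by $E(W_{ia}W_{jb})\,Ef_{(a,b)}(W)$. The total error is at most
$$C\sum_{a,b,c}\|h_{(a,b,c)}\|\sum_i\sum_{j\in S_i}\sum_{l\in S_i\cup S_j}\|W_{ia}\|_3\|W_{jb}\|_3\|W_{lc}\|_3 .$$
A vertex occurs in at most $C\gamma^2$ of these triples, so the arithmetic–geometric mean inequality finishes the proof. □

### 3.1. A general bound for the tapered bootstrap

**Proposition 1.** *For every graph and every taper system $\Psi$ of size $r\le n$,*
$$\mathcal R(G,u_\Psi)\le C\left\{\frac{\mathcal E(\Psi)}{n\gamma}+\sqrt{\frac{r+\gamma}{n}}\right\}.$$

**Remark.** Both terms can be computed before the data are seen. No bound is needed on the number of tapers that meet at one vertex.

*Proof.* Let $Z_a$ be the vector with entries $\phi_a(X_i)-E\phi_a(X_i)$. Color $G$ properly with $\gamma$ colors. Variables of one color are independent. The Marcinkiewicz–Zygmund inequality within each color and the Cauchy–Schwarz inequality across colors give
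$$\|x^TZ_a\|_6\le C\sqrt\gamma\,|x|,\qquad x\in\mathbb R^V.\tag{3}$$
Let $B$ be the covariance of $(\langle\xi,\phi_a\rangle)_a$, and let $\zeta\sim N(0,B)$. By Lemma 1,
$$|EH(\xi)-Eh(\zeta)|\le C\sqrt{\gamma/n}.$$

Put $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $Y_{sa}=(n\gamma)^{-1/2}\psi_s^T\Pi Z_a$. Given $X$, the vector $(\langle\xi^*,\phi_a\rangle)_a$ is a sum of $\kappa$ independent uniform draws from the vectors $Y_s-\bar Y$. Apply Lemma 1 conditionally, with neighborhood size one.

For the third-moment term, $\sum_s|Y_{sa}-\bar Y_a|^3\le8\sum_s|Y_{sa}|^3$. Since $|\psi_s|^2\le r$ and $\sum_s|\psi_s|^2=n$, inequality (3) gives
$$\Big\|\sum_s|Y_{sa}|^3\Big\|_2\le Cn^{-3/2}\sum_s|\psi_s|^3\le C\sqrt{r/n}.$$

It remains to compare $B$ with the conditional covariance, which is
$$B^*_{ab}=\frac{Z_a^TK^*Z_b}{n\gamma},\qquad K^*=\Pi\Big(K-\frac{\omega\omega^T}\kappa\Big)\Pi,\qquad\omega=\sum_s\psi_s .$$
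Both $K$ and $K^*$ lie between $0$ and $rI$, and $K-K^*$ has rank at most three. Diagonalizing this difference and using (3), we get
$$\|Z_a^T(K-K^*)Z_b\|_2\le Cr\gamma .$$
By (1), the bias satisfies
$$|EZ_a^TKZ_b-n\gamma B_{ab}|\le C\sum_{ij\in E}(1-K_{ij})\le C\mathcal E(\Psi).$$

Finally, expand $\operatorname{Var}(Z_a^TKZ_b)$ into two sums of products of covariances and one sum of fourth cumulants. The covariance and cross-covariance matrices of $Z_a,Z_b$ have operator norm at most $C\gamma$. The first two sums are therefore at most $C\gamma^2\operatorname{tr}K^2\le C\gamma^2nr$. A fourth cumulant vanishes unless its indices form a connected set, and there are at most $16n\gamma^3$ such quadruples. Hence
$$\operatorname{Var}(Z_a^TKZ_b)\le C\gamma^2n(r+\gamma).$$
After division by $n\gamma$, the last three displays bound $\|B^*_{ab}-B_{ab}\|_2$ as required. □

### 3.2. A lower bound for arbitrary weights

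For positive semidefinite kernel estimators of a time-series variance, a trade-off of the following kind is classical [1]. Here we make no moment assumption on the weights.

**Proposition 2.** *Let $\Gamma$ be a graph with degrees less than $\gamma_0$, Laplacian $L$ and eigenvalues $\lambda_j$. Let $0<\sigma_0\le\sigma\le1$, and let $u$ be a weighted bootstrap on $\Gamma$. Suppose that*
$$\big\|E^X\cos(t\,u^TX)-e^{-t^2\sigma^2/2}\big\|_2\le\varepsilon,\qquad t\in\{\tfrac12,1\},$$
*both for $X\sim N(0,\frac12I)$ and for $X\sim N(0,\frac12(I+L/\gamma_0))$. Then*
$$\varepsilon\ge c_{\sigma_0}\min\{j^{-1/2},\ \lambda_{j+1}/\gamma_0\},\qquad 1\le j<|\Gamma| .$$

**Remark.** The second field is the first plus an independent multiple of the Diaconis–Evans field [4] simulated in [8]. Both have dependency graph $\Gamma$ and variances at most one. Their sums have the same law, since $L\mathbf 1=0$. Taking $\Gamma=G$, $\gamma_0=\gamma$ and $\sigma^2=1/(2\gamma)$ gives
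$$\mathcal R(G)\ge c_\gamma\min\{j^{-1/2},\lambda_{j+1}\}.\tag{4}$$

*Proof.* Constants here depend on $\sigma_0$. Put $v=u/\sqrt2$ and $g(y)=e^{-y/8}-e^{-y/2}$. Averaging over the first field gives $Eg(|v|^2)\ge g(\sigma^2)-2\varepsilon$. We may assume that the right side is at least $g(\sigma^2)/2$, since otherwise $\varepsilon\ge c$.

The function $g$ is bounded and tends to zero at $0$ and $\infty$. For a suitable $C_0$, the event $\Omega_0=\{1/C_0\le|v|^2\le C_0\}$ therefore has probability at least $c$. Thus $Q=E[vv^T;\Omega_0]$ has trace at least $c$.

Compare the two fields at $t=1$. Since $v^TLv\le2\gamma_0|v|^2$,
$$2\varepsilon\ge E\Big[e^{-|v|^2/2}\big(1-e^{-v^TLv/(2\gamma_0)}\big)\Big]\ge c\operatorname{tr}(LQ)/\gamma_0 .$$
For the first field, with $v'$ an independent copy of $v$,
$$\varepsilon^2\ge\operatorname{Var}\big(E^X\cos u^TX\big)=E\Big[e^{-(|v|^2+|v'|^2)/2}\big(\cosh(v^Tv')-1\big)\Big]\ge c\operatorname{tr}Q^2 .$$
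We may assume $\lambda_{j+1}>0$. Computing the trace of $Q$ in an eigenbasis of $L$ gives
$$c\le\operatorname{tr}Q\le\sqrt{j\operatorname{tr}Q^2}+\frac{\operatorname{tr}(LQ)}{\lambda_{j+1}}\le C\varepsilon\Big(\sqrt j+\frac{\gamma_0}{\lambda_{j+1}}\Big).\qquad\square$$

## 4. Constructing the neighborhoods

We now look for tapers of small support and small energy.

**Assumption A.** There are $A,\alpha>0$ such that $\lambda(U)\le A|U|^{-\alpha}$ for every $U\subseteq V$ with $|U|\ge2$.

**Theorem 1.** *Under Assumption A, for every $r\ge1$ there is a taper system $\Psi$ of size $r$ with*
$$\mathcal E(\Psi)\le C_\alpha A\,n\,r^{-\alpha},\qquad\sum_s|\operatorname{supp}\psi_s|\le2n .$$
*Moreover,*
$$\lambda_j\le C_\alpha A\,(j/n)^\alpha,\qquad1\le j\le n/2 .\tag{5}$$

**Remark.** The constants do not depend on the degrees. The proof is a quadratic counterpart of recursive separation, as in Frederickson [5]. Sharp cuts obtained from Cheeger's inequality would give only the exponent $\alpha/2$. We instead let the two sides of each cut overlap. The overlap is narrow enough that few vertices are duplicated, and wide enough that the energies of successive cuts are summable.

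### 4.1. Splitting one set

The first lemma is a form of Maz'ya's truncation argument [17].

**Lemma 2.** *If $|U|\ge2$, there is a function $g:U\to[0,1]$ such that $a=|\{g=1\}|\ge1$ and*
$$|\{g>0\}|\le\min\{8a,\ |U|/2\},\qquad\mathcal E_U(g)\le24\,\lambda(U)\,a .$$

*Proof.* Take a minimizer in the definition of $\lambda(U)$ and subtract a median. The energies of the positive and negative parts sum to at most the original energy. Their squared norms sum to at least the denominator of the quotient. So one of these parts, call it $f$, is nonzero and satisfies $\mathcal E_U(f)\le\lambda(U)|f|^2$. It is supported on at most $|U|/2$ vertices.

For $l\in\mathbb Z$ put
$$a_l=|\{f\ge2^l\}|,\qquad g_l=\min\{1,(2^{-l}f-1)_+\}.$$
Then $|\{g_l=1\}|=a_{l+1}$ and $|\{g_l>0\}|\le a_l$. We have $\sum_l2^lg_l=f$, and the increments of the $g_l$ along an edge all have the same sign. Hence
$$\sum_l4^l\mathcal E_U(g_l)\le\mathcal E_U(f)\le\lambda(U)|f|^2 .$$
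On the other hand,
$$T:=\sum_l4^la_{l+1}=\tfrac14\sum_l4^la_l\ge|f|^2/12 .$$
Indices with $a_l>8a_{l+1}$ contribute at most $\frac18\sum_l4^la_l=T/2$ to $T$. The remaining indices contribute at least $|f|^2/24$. One of them therefore has $a_{l+1}\ge1$ and $\mathcal E_U(g_l)\le24\lambda(U)a_{l+1}$. Take $g=g_l$. □

The set $\{g=1\}$ may be very small. We next combine such functions to obtain a balanced split.

**Lemma 3.** *Suppose that Assumption A holds, $|U|=m\ge2$, and $N$ is a positive integer. There is a function $\theta:U\to[0,1]$ with*
$$|\{\theta=1\}|\ge\frac m{32},\qquad|\{\theta=0\}|\ge\frac m4,\qquad|\{0<\theta<1\}|\le\frac{2m}N,$$
*and $\mathcal E_U(\theta)\le48\cdot2^\alpha NAm^{1-\alpha}$.*

*Proof.* Start with $F=0$ on $U$. While $Q=\{F=1\}$ has fewer than $m/32$ elements, apply Lemma 2 to $W=U\setminus Q$ and replace $F$ on $W$ by $\max(F,g)$. Here $|W|>31m/32$, so $|W|\ge2$ and $\lambda(W)\le2^\alpha Am^{-\alpha}$.

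A step adds $a\ge1$ vertices to $Q$, and at most $\min(8a,m/2)$ vertices to the support of $F$. On an edge inside $W$, the squared increment of $\max(F,g)$ is at most the sum of the squared increments of $F$ and $g$. On an edge between $Q$ and $W$, the increment cannot increase, because $F=1$ on $Q$. Thus the energy grows by at most $24\cdot2^\alpha Am^{-\alpha}a$.

Before the last step the support has at most $8|Q|<m/4$ vertices, and the last step adds at most $m/2$. The numbers $a$ sum to at most $m$. The final function therefore satisfies
$$|\{F=1\}|\ge m/32,\qquad|\{F=0\}|\ge m/4,\qquad\mathcal E_U(F)\le24\cdot2^\alpha Am^{1-\alpha}.$$

Now consider the slices $\theta_l=\min\{1,(NF-l)_+\}$ for $0\le l<N$. Each agrees with $F$ wherever $F$ is $0$ or $1$. The sets $\{0<\theta_l<1\}$ are disjoint, and $\sum_l\mathcal E_U(\theta_l)\le N^2\mathcal E_U(F)$. Hence fewer than $N/2$ slices have $|\{0<\theta_l<1\}|>2m/N$, and fewer than $N/2$ have energy above $2N\mathcal E_U(F)$. Choose any remaining slice. □

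### 4.2. Recursive splitting

*Proof of Theorem 1.* Put $q=\sum_{l\ge0}(31/32)^{l\alpha/2}$. Begin with the single function $\psi=1$ on $V$. Whenever a current function $\psi$ has support $U$ of size $m>r$, apply Lemma 3 with
$$N=\big\lceil4q(m/r)^{\alpha/2}\big\rceil$$
and replace $\psi$ by the two functions
$$\psi'=\psi\cos(\pi\theta/2),\qquad\psi''=\psi\sin(\pi\theta/2),\tag{6}$$
both zero outside $U$. This preserves the sum of squares. The new supports cover $U$, and each has size at most $31m/32$. The procedure therefore ends in a taper system of size $r$.

For an edge $ij$ inside $U$,
$$(\psi'_i-\psi'_j)^2+(\psi''_i-\psi''_j)^2=(\psi_i-\psi_j)^2+2\psi_i\psi_j\Big(1-\cos\frac{\pi(\theta_i-\theta_j)}2\Big).$$
This is a discrete version of the IMS localization formula [21]. For all other edges the identity holds without the last term. A split thus adds at most $\frac{\pi^2}4\mathcal E_U(\theta)$ to the total energy.

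Put $w(U)=|U|\,(r/|U|)^{\alpha/2}$. By Lemma 3 and the choice of $N$, splitting $U$ adds

- at most $C_\alpha Ar^{-\alpha}w(U)$ to the total energy;
- at most $w(U)/(2q)$ to the total size of the supports.

Let $\Sigma$ be the sum of $w(U)$ over all splits, and let $T$ be the total size of the final supports. Then
$$T\le n+\frac{\Sigma}{2q}.$$
Every set that is split is covered by the final supports descending from it. The ancestors of a final support have sizes greater than $r$, increasing by a factor of at least $32/31$ at each generation. Hence
$$\Sigma\le\sum_{S\text{ final}}|S|\sum_{U\text{ ancestor of }S}(r/|U|)^{\alpha/2}\le qT .$$
Together these inequalities give $T\le2n$ and $\Sigma\le2qn$. The initial energy is zero, so $\mathcal E(\Psi)\le C_\alpha Anr^{-\alpha}$.

For the eigenvalues we use an averaged variational argument, as in [7]. Expanding in an eigenbasis of $L$ shows that any matrix with $0\preceq K\preceq rI$ satisfies
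$$\operatorname{tr}(LK)\ge\lambda_j\big(\operatorname{tr}K-(j-1)r\big).\tag{7}$$
Take $r=n/(2j)$ and use (1) to obtain (5). □

The exponent in Assumption A is exactly what the bootstrap requires.

**Corollary 1.** *Let $\mathcal G$ be a class of graphs of bounded degree, closed under induced subgraphs and disjoint unions, and let $\alpha>0$. The following statements, each uniform over $\mathcal G$, are equivalent:*

1. *$\lambda_2=O(n^{-\alpha})$;*
2. *$\lambda_j=O((j/n)^\alpha)$ for $1\le j\le n$;*
3. *$\mathcal R(G)=O(n^{-\alpha/(1+2\alpha)})$.*

*When they hold, the tapered neighborhood bootstrap attains the bound in 3.*

*Proof.* Statement 1 gives Assumption A. Statement 2 then follows from (5) and $\lambda_n\le2\gamma$, and it clearly implies 1. Statement 3 follows from Theorem 1 and Proposition 1 with $r=n^{1/(1+2\alpha)}$.

Suppose that 3 holds, and take a member of $\mathcal G$ with $m$ vertices and second eigenvalue $\lambda>0$. The union of $j=\lceil\lambda^{-2}\rceil$ disjoint copies has $\lambda_{j+1}=\lambda$. As $\lambda$ is bounded, (4) gives
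$$c\lambda\le C(m\lambda^{-2})^{-\alpha/(1+2\alpha)},$$
with constants depending on $\mathcal G$ and $\alpha$. This rearranges to $\lambda=O(m^{-\alpha})$. □

**Example 1.** A planar graph on $m$ vertices with maximum degree $\Delta$ has Fiedler value at most $8\Delta/m$ [22]. Theorem 1 therefore recovers the bound $\lambda_j\le C\Delta j/n$ of [9] from the case $j=2$ alone. It also gives the bootstrap rate $n^{-1/3}$ on all planar graphs of bounded degree.

## 5. Applications to spatial data

The procedure can be summarized as follows.

> **Tapered neighborhood bootstrap**
>
> *Input:* the graph $G$, an exponent $\alpha$ and a size $r$.
>
> - Starting from the constant function, apply the split (6) until every support has at most $r$ vertices. Call the resulting functions $\psi_1,\dots,\psi_\kappa$.
> - For each resample, draw $\kappa$ of these functions uniformly with replacement and form (2).

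It remains to verify Assumption A for geometric graphs.

### 5.1. Packed graphs

Consider a metric space in which every closed ball is covered by $M$ closed balls of half the radius. Say that $G$ is *$(D,\tau,\Lambda)$-packed* if there are sets $\Phi_i$ with diameters $0<\rho_i<\infty$ such that
$$\operatorname{dist}(\Phi_i,\Phi_j)\le\tau\min(\rho_i,\rho_j)\qquad\text{for }ij\in E,\tag{8}$$
$$\sum_{i:\ \operatorname{dist}(x,\Phi_i)<R}\min(\rho_i,R)^D\le\Lambda R^D\qquad\text{for all }x\text{ and all }R>0.\tag{9}$$

For Euclidean balls the next bound is essentially due to Spielman and Teng [22]. The choice of ball in the proof follows Har-Peled [6].

**Lemma 4.** *If $G$ is $(D,\tau,\Lambda)$-packed, $D\ge2$, and its degrees are at most $\Delta$, then*
$$\lambda(U)\le32M^3(1+\tau)^2\Delta\,(\Lambda/|U|)^{2/D}.$$

*Proof.* Put $m=|U|$. If $m\le2^{D+2}\Lambda$, the bound follows from $\lambda(U)\le2\Delta$, so assume otherwise.

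Choose points $x_i\in\Phi_i$ for $i\in U$. Let $R_0$ be the infimum of the radii of balls containing more than $m/2$ of them, counted with multiplicity. By (9), at most $\Lambda$ of the points coincide, so $R_0>0$. Take such a ball of radius less than $2R_0$, and cover it by $M^3$ balls of one eighth of its radius. One of these, $B(x,R)$, contains at least $m/(2M^3)$ points and has $3R<R_0$.

Put
$$a_i=\operatorname{dist}(x,\Phi_i),\qquad f_i=\min\{1,(2-a_i/R)_+\}.$$
Then $f=1$ on at least $m/(2M^3)$ vertices. If $f_i>0$, then $a_i<2R$, and either $x_i\in B(x,3R)$ or $\rho_i>R$. The first case accounts for at most $m/2$ vertices. By (9), the second accounts for at most $2^D\Lambda<m/4$. So $f=0$ on at least $m/4$ vertices, and
$$\sum_{i\in U}(f_i-\bar f)^2=\frac1m\sum_{i<j}(f_i-f_j)^2\ge\frac m{8M^3}.$$

Suppose that $ij$ is an edge with $f_i<f_j$. Then $a_j<2R$, and $a_i\le a_j+(1+\tau)\rho_j$ by (8). Thus $f_j-f_i\le(1+\tau)\min(\rho_j,R)/R$. Hölder's inequality and (9) give
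$$\mathcal E_U(f)\le(1+\tau)^2\Delta\sum_{j\in U:\ a_j<2R}\frac{\min(\rho_j,R)^2}{R^2}\le(1+\tau)^2\Delta\,m^{1-2/D}(2^D\Lambda)^{2/D}.$$
Dividing the two estimates proves the lemma. □

### 5.2. Nearest neighbors

Let $x_1,\dots,x_n$ be distinct points of $\mathbb R^D$. Their *$d$-nearest-neighbor graph* joins two sites when either is among the $d$ nearest to the other. Ties are broken arbitrarily.

**Theorem 2.** *Let $D\ge1$ and $1\le d<n$.*

(a) *For every arrangement of the sites, the $d$-nearest-neighbor graph $G$ has a taper system $\Psi$, constructed from $G$ and $D$ alone, with*
$$\mathcal R(G,u_\Psi)\le C_D\,(d/n)^{2/(D+4)}.$$

(b) *If $d\ge2D$ and $n\ge2^Dd$, there is an arrangement, based on a lattice, for which*
$$\mathcal R(G)\ge c_D\,(d/n)^{2/(D+4)}.$$

**Remark.** In the plane the rate is $(d/n)^{1/3}$. Part (b) concerns weights drawn independently of the data. It does not apply to a normal approximation whose variance is estimated for one given statistic. The constants in the construction have not been optimized.

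*Proof.* (a) Let $t_i$ be the distance from $x_i$ to its $d$th nearest neighbor, and let $\Phi_i$ be the closed ball $B(x_i,t_i)$. We first recall the cone argument bounding the overlap of these balls [18].

Given $y$, cover $\mathbb R^D\setminus\{y\}$ by $\nu=\nu(D)$ cones with apex $y$ and angular diameter less than $\pi/3$. In one cone, consider the sites whose balls contain $y$, and let $x_i$ be the farthest from $y$. Each of the others is at distance less than $|x_i-y|\le t_i$ from $x_i$, so there are at most $d-1$ others. Hence $y$ lies in at most $\nu d+1$ balls. In particular,
$$d+1\le\gamma\le(\nu+1)d+1 .$$

Adjacent vertices have intersecting balls, so (8) holds with $\tau=0$. If $\operatorname{dist}(x,\Phi_i)<R$, then $\Phi_i\cap B(x,3R)$ contains a ball of radius $\min(t_i,R)$. Comparing volumes gives (9) with $\Lambda=6^D(\nu d+1)$. For $D\ge2$, Lemma 4 yields
$$\lambda(U)\le C_D\,\gamma\,(\gamma/|U|)^{2/D}.\tag{10}$$

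For $D=1$, let $f_i$ be the rank of $x_i$ within $U$. Adjacent sites differ in rank by at most $d$, so $\mathcal E_U(f)\le|U|d^3$. Also $\sum(f_i-\bar f)^2\ge|U|^3/16$, and (10) holds again.

Theorem 1 with $\alpha=2/D$ and Proposition 1 now give, for $\gamma\le r\le n$,
$$\mathcal R(G,u_\Psi)\le C_D\big\{(\gamma/r)^{2/D}+\sqrt{r/n}\big\}.$$
Take $r=\gamma(n/\gamma)^{D/(D+4)}$.

(b) Put $m=\lfloor(d+1)/(2D+1)\rfloor\ge1$ and $\ell=\lfloor(n/m)^{1/D}\rfloor\ge2$. Let $\Gamma$ be the lattice graph on $\{1,\dots,\ell\}^D$. Place a cluster of $m$ sites within distance $1/10$ of each lattice point, and put any remaining sites far away.

For a clustered site, the other sites in its own and the adjacent clusters number at most $(2D+1)m-1\le d$. They are closer to it than all remaining sites, so they are its neighbors in $G$.

Take either field of Proposition 2 on $\Gamma$, with $\gamma_0=2D+1$. Give every site in a cluster the value at its lattice point, and give the remaining sites the value zero. The resulting field has dependency graph $G$. It is admissible with $\phi(x)=x$ and $h(y)=\cos(ty)$ for $t\in\{\frac12,1\}$. For both fields, $\langle\xi,\phi\rangle$ is centered normal with variance
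$$\sigma^2=\frac{m^2\ell^D}{2n\gamma}\in[c_D,1].$$
Summing any weights $u$ within clusters gives weights on $\Gamma$, to which Proposition 2 applies with $\varepsilon=\mathcal R(G,u)$.

The eigenvalues of $\Gamma$ are $\sum_{a=1}^D4\sin^2(\pi z_a/2\ell)$ for $z\in\{0,\dots,\ell-1\}^D$. Hence $\lambda_{J^D+1}(\Gamma)\ge4J^2/\ell^2$ for $1\le J<\ell$. Taking $J=\lfloor\ell^{4/(D+4)}\rfloor$ gives
$$\mathcal R(G,u)\ge c_D\min\{J^{-D/2},J^2/\ell^2\}\ge c_D\,\ell^{-2D/(D+4)}\ge c_D\,(d/n)^{2/(D+4)}.\qquad\square$$

**Example 2.** Take $d=3$ and the planar sites $(a2^{-l},2^{-l})$, for integers $0\le l\le l_0$ and $0\le a<2^l$. A site $(x,y)$ above the last row has $(x,y/2)$ and $(x+y/2,y/2)$ among its three nearest neighbors. The graph thus contains a spanning complete binary tree and has diameter $O(\log n)$, so it satisfies no uniform polynomial bound on the growth of balls. Theorem 2 still gives the rate $n^{-1/3}$ of the square lattice.

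### 5.3. Sphere packings

A metric measure space is *Ahlfors $D$-regular* if balls of radius $R$, up to the diameter of the space, have measure comparable to $R^D$. Such a space has the covering property of Section 5.1. Following Lee [15], for $\tau,M_0\ge1$, a graph is *$(\tau,M_0)$-quasi-packed* in it if there are Borel sets $\Phi_i$ satisfying (8) such that:

- each $\Phi_i$ lies between two concentric balls whose radii have ratio $\tau$;
- each closed ball of radius $R\ge0$ meets at most $M_0$ of the sets with diameter at least $\tau R$.

Tangency graphs of sphere packings in $\mathbb R^D$ are examples.

**Corollary 2.** *Let $G$ be connected and $(\tau,M_0)$-quasi-packed in an Ahlfors $D$-regular space, with $D\ge2$ and $n\ge2$. Let $\bar\Delta_j$ be the average of its $j$ largest degrees. Then*
$$\lambda_j\le C\,\bar\Delta_j\,(j/n)^{2/D},\qquad1\le j\le n/4,$$
*where $C$ depends only on $\tau$, $M_0$ and the space. If the degrees are at most $\Delta$, then for $0<\lambda\le1$ the normalized Laplacian has at least*
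$$c\,n\,\lambda^{D/2}$$
*eigenvalues in $[0,\lambda]$, where $c$ may also depend on $\Delta$.*

**Remark.** Lee [15, Theorem 1.10] has the counting bound with an additional factor $(\log(e/\lambda))^{-2}$, and asks in Remark 1.11 whether it can be removed. The corollary answers this for $D\ge2$ and bounded degree. Boxes in $\mathbb Z^D$ show that the order is sharp.

*Proof.* We check (9). At most $M_0$ of the sets meeting $B(x,R)$ have diameter at least $\tau R$. The others lie in $B(x,(1+\tau)R)$, cover no point more than $M_0$ times, and have measure at least $c\rho_i^D$. Thus (9) holds with a constant $\Lambda$.

Delete the $j$ vertices of largest degree. The remaining degrees are at most $\bar\Delta_j$. Apply Lemma 4 and Theorem 1 to the remaining graph with $r=n/(2j)$, and extend the tapers by zero. Each edge from a remaining vertex to a deleted one adds one to the energy, so
$$\operatorname{tr}(LK)\le C\bar\Delta_j\,n\,r^{-2/D}+j\bar\Delta_j\le C\bar\Delta_j\,n\,(j/n)^{2/D}.$$
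We also have $0\preceq K\preceq rI$ and $\operatorname{tr}K-(j-1)r\ge n-j-n/2\ge n/4$. The first assertion follows from (7).

All degrees are at least one, so by the min–max principle the $j$th normalized eigenvalue is at most $\lambda_j$. For sufficiently small $c$, the interval $[0,\lambda]$ therefore contains at least $\max\{1,\lfloor2cn\lambda^{D/2}\rfloor\}\ge cn\lambda^{D/2}$ normalized eigenvalues. □
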